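# Sum-networks: Prescribing the Capacity as a Rapidly Converging Polynomial-Time Function of the Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a sum-network, every terminal has to compute the sum of the source symbols over a finite field. Das and Rai showed that the characteristics in which a rational capacity $k/n$ is achieved by a linear code can form any finite or co-finite set of primes. We ask whether the value of the capacity can be prescribed in all characteristics at once. Let $c$ be a positive function on the primes which is computable in polynomial time and approaches a positive limit with error $O(p^{-2-\delta})$ for some $\delta>0$. We construct one sum-network whose zero-error capacity over every finite field of characteristic $p$ is exactly $c(p)$. The upper bound holds for all codes, and linear codes approach it. As a consequence, the theorem of Das and Rai extends to every decidable set of primes, with a strictly smaller capacity outside the set even under non-linear coding.

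## I. Introduction

Network coding [1] allows the nodes of a network to combine the symbols they receive. The rates reached by linear codes can depend on the characteristic of the field [2]. In a sum-network [3] the demand itself is defined through the field, so the characteristic can affect non-linear codes as well.

Rai and Dey [4] constructed, for every finite or co-finite set of primes, a sum-network which is linearly solvable exactly in those characteristics. Rai and Das [5] showed that every positive rational number is the capacity of a sum-network. Das and Rai [6] obtained both properties together. Their network has capacity $k/n$, and it has a rate $k/n$ linear solution exactly when the characteristic lies in a given finite or co-finite set. In the other characteristics they give an upper bound on the linear coding capacity. Tripathy and Ramamoorthy [7] determined the capacities of many sum-networks built from incidence structures. They showed that the capacity can be $1$ in one characteristic and close to $0$ in another.

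In these constructions the characteristic enters through the prime divisors of fixed integers, so the results do not distinguish between large primes. Here we prescribe the exact capacity at every prime. Call a function $c$ from the primes to $(0,\infty)$ *admissible* if it satisfies two conditions.

- **(C1)** There are $c_\infty>0$ and $\delta>0$ such that $|c(p)-c_\infty|=O(p^{-2-\delta})$.
- **(C2)** Given $p$ and $j$, an algorithm returns a rational number within $2^{-j}$ of $c(p)$, in time polynomial in $j+\log p$.

We prove that every admissible function is both the capacity and the linear coding capacity of a sum-network (Theorem 4). For example:

- Any positive rational values can be assigned to finitely many primes, and one more such value to all the remaining primes.
- One sum-network has capacity $1-p^{-3}$ in characteristic $p$. It separates every two characteristics, and none of them is best.
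- The set of primes in [6] can be any decidable set, such as the primes $p\equiv1\pmod 4$ or the twin primes. The capacity under all codes is strictly smaller outside the set (Corollary 5).

We know of no earlier sum-network whose capacity was shown to take infinitely many values.

Two difficulties arise. When the rate changes with $p$, edges acquire spare room which a code can use to evade the intended constraints. We fill that room with auxiliary sources whose load can be moved between edges. A code can also violate the constraints slightly and non-linearly. We bound the resulting gain by a multiple of the violation, uniformly in $p$, and repeat the constraints until the gain is outweighed.

Several ingredients come from earlier work.

- Sources shared by two edges are used in [5], [6]. The first gadget in Claim 1 is an incidence construction of the kind in [7]. The second is built from tensor powers of the co-finite construction in [4].
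- Polynomial equations were encoded in networks in [8], and matrix equations in matroids in [9]. Programs are used in [10] to classify the characteristic sets of matroids over division rings.
- Li [11] forces exact non-linear solutions to describe group endomorphisms. Sun [12] uses sumsets to bound non-linear codes for a linear computation problem. Our passage from large fibres to nearly additive maps is a covering argument in the style of Ruzsa [13].
- R. Chen [14] encodes computations by inequalities between quantities attached to machine configurations, and sums the errors with geometric discounts. We use this idea in Section IV. His construction gives the same answer over every field and allows unbounded auxiliary dimension. We need a divisibility test and bounded total dimension, and we prove that version in full.

Section II gives the definitions. Section III turns a system of relations into a sum-network. Section IV constructs the system for an admissible function and proves the main theorem. Section V concludes.

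## II. Preliminaries

A sum-network is a finite directed acyclic graph, possibly with parallel edges, with designated sources and terminals. In an $(r,l)$ *code* over $\mathbb F_q$, each source generates an element of $G=\mathbb F_q^r$. Each edge carries an element of $\mathbb F_q^l$, which is a function of the information at its tail. The code is a *solution*, of rate $r/l$, if every terminal recovers the sum of all source messages for every input. It is *linear* if all encoding and decoding maps are $\mathbb F_q$-linear.

The *capacity* over $\mathbb F_q$ is the supremum of the rates of solutions. The *linear coding capacity* is the supremum over linear solutions. Repeating an $(r,l)$ solution gives a $(jr,jl)$ solution. Throughout, $p$ is the characteristic, $[h]=\{1,\dots,h\}$, and entropies are in nats.

For a function $\varphi$ from a finite set to an $\mathbb F_p$-vector space, put
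$$\|\varphi\|=\ln|\operatorname{image}\varphi|.$$
Then $\|\varphi+\psi\|\le\|\varphi\|+\|\psi\|$. Multiplying $\varphi$ by a scalar, or composing it on either side with any function, does not increase $\|\varphi\|$.

A *system* $\Sigma$ consists of finitely many integer polynomials in non-commuting variables $z_a$, called *relations*, and one monomial $o$, called the *output*. Its size $|\Sigma|$ is its total length when each relation is written as a signed sum of monomials.

Let $G$ be a finite $\mathbb F_p$-vector space, and let $f_a:G\to G$ be arbitrary maps. For a monomial $u$, let $f_u$ be the corresponding composition, the empty monomial giving the identity. Extend this linearly to define $f_F$ for each polynomial $F$ over $\mathbb F_p$. The maps form a *$\kappa$-model* if
$$\|f_a(x+y)-f_a(x)-f_a(y)\|\le\kappa,\qquad \|f_\rho\|\le\kappa$$
for every variable $z_a$ and every relation $\rho$. The first expression, a function of $(x,y)$, is the *defect* of $f_a$.

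Let $\mu$ map the primes to $[0,1]$. We say that $\Sigma$ *realizes $\mu$ with constant $K$*, where $K$ is a positive integer, if the following hold for every $p$.

- **(R1)** Every $\kappa$-model on a finite $\mathbb F_p$-vector space $G$ has $\|f_o\|\ge\mu(p)\ln|G|-K\kappa$.
- **(R2)** For every $\eta>0$ there are $d\ge1$ and $d\times d$ matrices over $\mathbb F_p$ at which every relation has rank at most $\eta d$ and $o$ has rank at most $\mu(p)d$.

The realization is *exact at $p$* if (R2) also holds with $\eta=0$.

**Lemma 1.** *In a $\kappa$-model, the defect of $f_u$ has norm at most $2|u|\kappa$ for every monomial $u$. If a relation $\rho$ is a signed sum of $t$ monomials, then $\|f_{u\rho w}\|\le(1+t|u|)\kappa$ for all monomials $u,w$.*

*Proof.* Write $f_u(x+y)=f_u(x)+f_u(y)+s(x,y)$ and apply $f_a$. Expanding the right side produces $f_a\circ s$ and two defects of $f_a$. Induction gives the first assertion.

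Let $F=F_+-F_-$, where $F_+$ and $F_-$ are sums of monomials, $t$ in total. Apply $f_a$ to $f_{F_+}=f_{F_-}+f_F$ and expand both sides. At most $t$ defects occur, so $\|f_{z_aF}\|\le\|f_F\|+t\kappa$. Together with $f_{Fw}=f_F\circ f_w$, this gives the second assertion. ∎

A system is *elementary* if its output is a variable $z_o$ and its relations have the forms
$$z_a=1,\qquad z_a+z_b=z_c,\qquad z_az_b=z_c .$$

**Lemma 2.** *If $\Sigma$ realizes $\mu$ with constant $K$, then an elementary system with $O(|\Sigma|)$ variables realizes $\mu$ with constant $O(K|\Sigma|)$. It is exact wherever $\Sigma$ is. The implied constants are absolute.*

*Proof.* Introduce a variable equal to $1$, and a variable $z_0$ with $z_0+z_0=z_0$. Build each monomial, including $o$, by multiplying on the left one letter at a time. For each relation $\rho_+-\rho_-$, build the two sums one monomial at a time and impose $z_{\rho_+}+z_0=z_{\rho_-}$.

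Giving each new variable the value of its expression preserves (R2). In a $\kappa$-model of the new system, each building step adds at most $2\kappa$ to the norm of the difference between a variable and its expression. The original variables therefore form an $O(|\Sigma|\kappa)$-model, and the two outputs differ by a function of norm $O(|\Sigma|\kappa)$. This gives (R1). ∎

## III. A sum-network whose capacity is determined by a system of relations on a given finite or co-finite set of primes

Fix a non-empty finite or co-finite set $\Pi$ of primes. We first describe a gadget which places a large, exactly known load on a set of edges when $p\in\Pi$, and a small load otherwise.

A *gadget* has a vertex set $V$, a tuple $W$ of symbols in $G$, each visible to certain vertices, and a family $\mathcal S$ of subsets of $V$ containing the singletons. For $S\in\mathcal S$, let $g_S$ be the sum of the symbols visible to at least one vertex of $S$.

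**Claim 1.** *For every integer $M\ge2$ there is a gadget, independent of the field, with the following properties.*

*(a) If $p\notin\Pi$, each $g_S$ is a linear function of $(g_v)_{v\in S}$.*

*(b) If $p\in\Pi$, each vertex $v$ can be given $M$ linear combinations of its visible symbols, including $g_v$, so that each $g_S$ is a linear function of those given to $S$.*

*(c) Let $p\in\Pi$ and let $W$ be uniform. Suppose that $Z=(Z_v)_{v\in V}$ are random variables such that $(Z_v)_{v\in S}$ determines $g_S$ for every $S\in\mathcal S$. Then $Z$ determines $W$, and*
$$\sum_vH(Z_v)\ge H(Z)-H(W)+M|V|\ln|G|.$$

*Proof.* Let $Q$ be the product of the primes in $\Pi$ or in its complement, whichever is finite. Put $h=Q+1$, $m=h(M-1)$ and $V=[h]^m$.

*Co-finite $\Pi$.* Take a symbol $W_v$ visible only to $v$, for each vertex $v$. Take also a symbol $W_L$ visible to the vertices of $L$, for each axis-parallel line $L$. There are $M|V|$ symbols. Let $\mathcal S$ consist of the singletons and the lines. Two lines share at most one vertex, so
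$$\sum_{v\in L}g_v=g_L+QW_L.$$
This proves (a). If $p\nmid Q$, then $Z$ determines each $W_L$ and hence each $W_v$, and (c) is subadditivity of entropy. For (b), give the symbol of a line in direction $i$ to its vertex with coordinate sum $i$ modulo $h$. Each vertex receives $m/h=M-1$ such symbols.

*Finite $\Pi$.* Take symbols $W_a$ for $a\in[h]^m$, with $W_a$ visible to $v$ when $a_i\ne v_i$ for all $i$. A word $t\in([h]\cup\{*\})^m$ describes a subcube whose starred coordinates are free. Let $\mathcal S$ consist of the words in which the letter $h$ never precedes a star.

Let $\epsilon_1,\dots,\epsilon_h$ be the standard basis of $\mathbb F_p^h$. Put $x_*=\sum_a\epsilon_a$ and $x_a=x_*-\epsilon_a$. The coefficient vector of $g_t$ is $x_{t_1}\otimes\dots\otimes x_{t_m}$. Since $\sum_ax_a=Qx_*$, (a) follows.

Now let $p\mid Q$. Then $x_1,\dots,x_{h-1}$ form a basis of the hyperplane of vectors with coordinate sum $0$, and this hyperplane contains $x_h$. The vectors $x_*$ and $\epsilon_a$ have coordinate sum $1$.

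For (b), take $t\in\mathcal S$ with its last star in position $i$. Replace the earlier stars by $h$. Replace the last star so that the coordinate sum is $i$ modulo $h$. Call the resulting vertex $v$. For fixed $i$ this is a bijection onto the vertices with coordinate sum $i$ modulo $h$, so each vertex arises from $M-1$ words.

Give $v$ the combination obtained from the tensor of $g_t$ by replacing $x_*$, in each starred position $j$, by some $\epsilon_a$ with $a\ne v_j$. It uses only symbols visible to $v$. It differs from $g_t$ by a combination of sums $g_{t'}$, where $t'$ replaces at least one star of $t$ by a letter below $h$. Each such $t'$ belongs to $\mathcal S$ and lies inside $t$. Induction on the number of stars proves (b).

For (c), call $[h]^i\times\{v'\}$ an $i$-block. The words in $\{1,\dots,h-1,*\}^i\times\{v'\}$ belong to $\mathcal S$. So the variables of the block determine all combinations with coefficients in
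$$(\mathbb F_p^h)^{\otimes i}\otimes x_{v'_1}\otimes\dots\otimes x_{v'_{m-i}},$$
a space of dimension $h^i$. Taking $i=m$ shows that $Z$ determines $W$.

An $(i+1)$-block is a union of $h$ blocks of level $i$, whose spaces together span only $(h-1)h^i$ dimensions. A sum of entropies minus the joint entropy cannot increase when each variable is replaced by a function of itself. Hence the entropies of these $h$ blocks add up to at least their joint entropy plus $h^i\ln|G|$. Summing over all blocks and levels gives
$$\sum_vH(Z_v)\ge H(Z)+mh^{m-1}\ln|G|.$$
Since $H(W)=h^m\ln|G|$, this is (c). ∎

We now construct a sum-network $\mathcal N_1$. Fix an elementary system which realizes $\mu$ with constant $K$. Let $n_0$ be three times its number of variables, and let $B=4(7K+1)$. Fix a rational $\beta\ge6$ and an integer
$$E\ge1+Bn_0+9B(n_0+1).$$
Write
$$\beta+1/E=4+\alpha+M/2,\qquad 0\le\alpha<1,\quad M\text{ a positive even integer}.\tag{1}$$
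Choose an integer $T\ge7$ such that $T\alpha$ is an integer.

The network has vertex-disjoint *middle edges*. A middle edge *sees* the sources joined to its tail. A terminal is *attached* to the middle edges whose heads are joined to it, and it may also have direct edges from sources. We use the same name for a source and its message.

**1) Units.** A unit has seven *payload* sources $Y_0,X_1,Y_1,X_2,Y_2,X_3,Y_3$ and $E$ middle edges. Each edge $e$ sees a private *mask* source $M_e$ and a set $J_e$ of payload sources. The edges are:

- one *cost edge* $e_0$, with $J_{e_0}=\{Y_0\}$;
- $B$ *operator families*, each with an edge $(a,s)$ for every variable $z_a$ and every $s\in[3]$, with $J_{(a,s)}=\{X_s,Y_s\}$;
- $B(n_0+1)$ *form families*, each with one edge for each of the nine distinct sums in the last two columns of the table below, with $J_e$ the set of summands;
- enough further edges with $J_e=\emptyset$ to make $E$ in all.

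| Test | Listed edges | Side sums | Demand |
|---|---|---|---|
| variable $z_a$ | $(a,1),(a,2),(a,3)$ | $Y_1+Y_2+Y_3$ | $X_1+X_2+X_3$ |
| $z_a=1$ | $(a,1)$ | none | $X_1+Y_1$ |
| $z_a+z_b=z_c$ | $(a,1),(b,2),(c,3)$ | $Y_1+Y_3,\ Y_2+Y_3$ | $X_1+X_2+X_3$ |
| $z_az_b=z_c$ | $(a,1),(b,2),(c,3)$ | $Y_1+X_2,\ Y_2+Y_3$ | $X_1+X_3$ |
| output | $e_0,\ (o,1)$ | $Y_0+Y_1$ | $X_1$ |

There is one test for each variable, one for each relation, and one for the output.

**2) Layers.** A layer consists of $T$ units indexed by $u\in\mathbb Z_T$. Write $e^u$ for the edge $e$ of unit $u$. To *link* two edges is to add a source seen by those two only. We link:

- (i) $e^u$ and $e^{u+1}$, for all $e,u$;
- (ii) $e^u$ and $e^{u+2}$, for all $e$ and the $T\alpha$ values of $u$ with $\lfloor(u+1)\alpha\rfloor>\lfloor u\alpha\rfloor$;
- (iii) $e^u$ and $e^{u+3}$, for all $u$ and all $e$ outside the operator families;
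- (iv) $e_0^u$ and $e^{u+1}$, for all $u$ and all $e\ne e_0$.

These pairs are distinct because $T\ge7$.

**3) Gadgets.** Take the gadget of Claim 1, and take two layers for each $v\in V$. For each position $e^u$, add a fresh copy of the gadget symbols as sources. The two edges in that position in the layers of $v$, called *twins*, both see the symbols visible to $v$. Link sources and gadget sources together are called *ballast*.

**4) Guard terminals.** Attach one terminal to each single middle edge and one to each linked pair. For each gadget copy and each $S\in\mathcal S$, attach one terminal to all the twins of the vertices in $S$. A guard terminal has direct edges from all sources which none of its attached edges sees. Its attached edges lie in distinct units.

**5) Test terminals.** In each unit, take a terminal for each choice of a test, an operator family and a form family. Attach it to the listed edges, to the edges of the side sums, and to the edge of the demand. Give it direct edges from all sources except the masks and payload sources of the listed edges and the mask of the demand edge.

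Put $C_e=M_e+\sum_{X\in J_e}X$. The listed edges of a test have disjoint payload sets. Hence the sources missing at a test terminal have sum
$$\sum_{e\text{ listed}}C_e+C_{\text{demand edge}}-\text{demand}.\tag{2}$$

**Claim 2.** *If $p\in\Pi$, then $\mathcal N_1$ has linear solutions with $l/r\le\beta+\mu(p)/E+\varepsilon$ for every $\varepsilon>0$. One can take $\varepsilon=0$ if the realization is exact at $p$. If $p\notin\Pi$, it has a linear solution with $l/r\le6$.*

*Proof.* Take matrices $T_a$ from (R2). Repeat them block-diagonally to a size $r$ for which all fractions below give whole numbers of field symbols. Write $\operatorname{rank}T_o=\mu'r$, so that $\mu'\le\mu(p)$. Edges other than middle edges forward their input. Measured in units of $r$ symbols, the middle edges carry the following.

- Each edge carries the sum of all sources it sees. This has load $1$.
- An operator edge $(a,s)$ carries $X_s+T_aY_s$. Every other edge $e^u$ carries its link to $e^{u+3}$. This has load $1$.
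- With braces denoting fractional parts, $e^u$ carries a fraction $\{(u+1)\alpha\}$ of its link to $e^{u+1}$, and the remaining fraction $1-\{u\alpha\}$ of its link to $e^{u-1}$. It also carries its link to $e^{u+2}$, if there is one. This has load $1+\alpha$.
- The cost edge carries $T_oY_0$ and a fraction $(1-\mu')/E$ of each of its $E-1$ links of type (iv). The other end carries the rest. This has load $1-(1-\mu')/E$ on every edge.
- Twins share equally the combinations in Claim 1(b) if $p\in\Pi$, and just $g_v$ otherwise. This has load $M/2$ or $1/2$.

The guard of a single edge receives what it needs. The guard of a linked pair adds the two sums and subtracts the link source. A gadget guard subtracts $g_v$ from the sum on each twin of $v$, adds the results, and adds $g_S$.

A test terminal knows the ballast, so it obtains $C_e$ from each attached edge. It knows the masks of the side edges, so it obtains the side sums. Let $U_s$ be the operator message it receives about $(X_s,Y_s)$. In the order of the table, the demands equal
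$$\begin{aligned}
&U_1+U_2+U_3-T_a(Y_1+Y_2+Y_3),\\
&U_1+(I-T_a)Y_1,\\
&U_1+U_2+U_3-T_a(Y_1+Y_3)-T_b(Y_2+Y_3)+(T_a+T_b-T_c)Y_3,\\
&U_1+T_aU_2+U_3-T_a(Y_1+X_2)-T_aT_b(Y_2+Y_3)+(T_aT_b-T_c)Y_3,\\
&U_1-T_o(Y_0+Y_1)+T_oY_0 .
\end{aligned}$$
The last terms in the second, third and fourth lines need at most $\eta r$ symbols each. Send each on the listed edge which sees its argument. By (2), the terminal can now decode.

By (1), the load is at most $\beta+\mu'/E+O(\eta)$ when $p\in\Pi$. Otherwise it is at most $11/2+O(\eta)$. Take $\eta$ small, or zero in the exact case. ∎

For the converse, fix any $(r,l)$ solution, linear or not. Let $\omega$ specify the ballast and all the $C_e$. Given $\omega$, set $M_e=C_e-\sum_{X\in J_e}X$. The message on $e$ then becomes a function $\varphi_e$ of the payload sources in $J_e$. Let $N_e(\omega)$ be its number of values.

**Claim 3.** *If $p\in\Pi$, then for some unit and some $\omega$,*
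$$\sum_{e\text{ in the unit}}\ln N_e(\omega)\le\big(E(l/r-\beta)+Bn_0\big)\ln|G|.$$

*Proof.* Choose $\omega$ uniformly. Given $\omega$, choose $\tilde Y_e$ uniformly from the image of $\varphi_e$, independently for all middle edges.

The whole tuple $\tilde Y$ need not occur in the code. However, the edges of any one guard lie in distinct units, so their values occur together for some input. Set the sources which these edges do not see to zero. The guard's decoder shows that their variables $\tilde Y_e$ determine the sum of their $C_e$ and of the ballast they see.

Comparing the guard of a pair with the two single guards gives each link source, and gives $g_v$ from the twins of $v$. The guard of $S$ then gives $g_S$ from the twins of the vertices in $S$. So Claim 1(c) applies to each gadget copy, with $Z_v$ the pair of twin variables. In particular, $\tilde Y$ determines the ballast and hence all of $\omega$. Therefore
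$$H(\tilde Y)=H(\omega)+\sum_e\mathbb E\ln N_e(\omega).$$

Sum the inequality of Claim 1(c) over the gadget copies, which partition the middle edges, and use subadditivity. The entropy of the gadget sources cancels. On average, a unit has $E$ values $C_e$ and $E(1+\alpha)+(E-Bn_0)+(E-1)$ link sources. Also $H(\tilde Y_e)\le(l/r)\ln|G|$. Thus
$$\frac{El}{r}\ln|G|\ge\big(E(4+\alpha+M/2)-1-Bn_0\big)\ln|G|+\operatorname*{avg}_{\text{unit},\,\omega}\sum_e\ln N_e(\omega).$$
Now use (1). ∎

**Claim 4.** *For every unit and every $\omega$,*
$$\sum_{e\text{ in the unit}}\ln N_e\ge(Bn_0+\mu(p))\ln|G|-B\ln(1+\ln|G|).$$

*Proof.* Consider a test terminal. Fix the ballast according to $\omega$, and set the masks of its attached edges as above. Let the payload of its listed edges vary, and set all other sources to zero. Its direct inputs depend only on the side sums. By (2), the demand is a function of the side sums and the values $\varphi_e$ of the attached edges.

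*Choosing the families.* Choose the form family minimizing $\sum_e\ln N_e$, and call the minimum $\ell$. We then have:

$(\ast)$ Given the side sums and the messages on the listed edges, the demand has at most $e^\ell$ possible values.

Varying only $X_s$ in a variable test shows that $\ln N_e-\ln|G|+\ell\ge0$ for every operator edge. Choose the operator family minimizing the sum of these quantities. Call the minimum $\xi$, and put $\Delta=\xi+\ell$. Then
$$\begin{aligned}\sum_e\ln N_e&\ge B\big(\xi+n_0(\ln|G|-\ell)\big)+B(n_0+1)\ell+\ln N_{e_0}\\&=Bn_0\ln|G|+B\Delta+\ln N_{e_0}.\end{aligned}\tag{3}$$

*Extracting maps.* In the chosen family, $N_{(a,s)}\le|G|e^\xi$. So $\varphi_{(a,s)}$ has a fibre $\mathcal F_{a,s}\subseteq G^2$ of size at least $|G|e^{-\xi}$. By $(\ast)$ for the variable test, each $y$ occurs in at most $e^\ell$ of its points $(x,y)$. Its projection onto the second coordinate therefore has density at least $e^{-\Delta}$.

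Put $t=\lfloor e^\Delta\ln|G|\rfloor+1$. Then $t$ independent uniform points all miss a given translate of that projection with probability less than $1/|G|$. Hence some set $\Omega_{a,s}$ of at most $t$ points meets every translate. For each $z\in G$, choose $(x,y)\in\mathcal F_{a,s}$ with $y+z\in\Omega_{a,s}$, and define $f_{a,s}(z)=x$. Put
$$\kappa=\ell+3\ln t\le4\Delta+3\ln(1+\ln|G|).$$

Feed the chosen points to the tests. For the variable test, use any three arguments with sum zero. For the sum test, use $(z,z,-z)$. For the product test, use $(f_{b,2}(z),z,-z)$. In each case the operator messages are constant, and the side sums are determined by three elements of the sets $\Omega$. By $(\ast)$,
$$\|f_{a,1}(x)+f_{a,2}(y)+f_{a,3}(-x-y)\|\le\kappa,\tag{4}$$
$$\|f_{a,1}(z)+f_{b,2}(z)+f_{c,3}(-z)\|\le\kappa\quad\text{for a relation }z_a+z_b=z_c,\tag{5}$$
$$\|f_{a,1}(f_{b,2}(z))+f_{c,3}(-z)\|\le\kappa\quad\text{for a relation }z_az_b=z_c.\tag{6}$$

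*Obtaining a model.* Put $f_a=f_{a,1}$. Setting one argument in (4) to zero shows that each of
$$f_a(z)+f_{a,2}(-z),\qquad f_a(z)+f_{a,3}(-z),\qquad f_{a,2}(z)+f_{a,3}(-z)$$
has norm at most $\kappa$. Hence $\|f_a-f_{a,2}\|\le2\kappa$. Using (4) at the arguments $(x+y,-x,-y)$, the defect of $f_a$ has norm at most $3\kappa$.

Now (5) gives $\|f_a+f_b-f_c\|\le4\kappa$. Replacing $f_{b,2}$ by $f_b$ inside $f_a$ costs at most $2\kappa+3\kappa$, so (6) gives $\|f_a\circ f_b-f_c\|\le7\kappa$. For a relation $z_a=1$, the function $f_a(z)-z=(x+y)-(y+z)$ has at most $e^\ell t$ values. Thus the $f_a$ form a $7\kappa$-model.

In the output test, take $Y_0=z$ and the point of $\mathcal F_{o,1}$ chosen for $z$. The demand $f_o(z)$ has at most $N_{e_0}te^\ell$ values. By (R1),
$$\ln N_{e_0}\ge\mu(p)\ln|G|-(7K+1)\kappa\ge\mu(p)\ln|G|-B\Delta-B\ln(1+\ln|G|).$$
Substituting in (3) proves the claim. ∎

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $\Sigma$ realize $\mu$ with constant $K$. Let $\Pi$ be a non-empty finite or co-finite set of primes, $\beta\ge6$ a rational number, and $E\ge C_1K|\Sigma|^2$ an integer. Then there is a sum-network such that, over every finite field of characteristic $p$:*

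- *If $p\in\Pi$, the capacity and the linear coding capacity both equal $(\beta+\mu(p)/E)^{-1}$. A linear solution attains this rate if the realization is exact at $p$.*
- *If $p\notin\Pi$, there is a linear solution of rate at least $1/6$.*

*Proof.* Apply Lemma 2 and construct $\mathcal N_1$. Claim 2 gives the codes. For $p\in\Pi$, Claims 3 and 4 show that every solution satisfies
$$\frac lr\ge\beta+\frac{\mu(p)}E-\frac{B\ln(1+\ln|G|)}{E\ln|G|}.$$
Repeating the solution leaves $l/r$ unchanged and sends the last term to zero. ∎

## IV. A sum-network whose capacity is a given admissible function of the characteristic

We need a system whose output rank is produced by a computation with access to $p$.

Let $\Gamma$ be a finite alphabet containing $0,1,\#$, and take a disjoint finite set of *states*. A *configuration* is a word $usw$ with $u,w\in\Gamma^*$ and $s$ a state. Define $\operatorname{val}(w)$ to be $0$ on the empty word, and put $\operatorname{val}(aw)=2\operatorname{val}(w)+\mathbf 1_{a=1}$.

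A *rule* is a formal inequality $\sum_i\gamma_i\le\sum_j\gamma'_j$ between finite lists of configurations. An integer coefficient denotes repetition. A rule may carry the condition $p\mid\operatorname{val}(w)$ or the condition $p\nmid\operatorname{val}(w)$. For a function $m$ on configurations, the *instances* of the rule are
$$\sum_im(u\gamma_iw)\le\sum_jm(u\gamma'_jw),\tag{7}$$
for all $u,w\in\Gamma^*$ satisfying its condition.

**Claim 5.** *Fix finitely many rules, a configuration $\gamma_*$ and a positive integer $D$. There are finitely many relations, a monomial $[\gamma]$ of length $|\gamma|+2$ for each configuration $\gamma$, and a constant $C$, all independent of $p$, with the following properties.*

*(a) In a $\kappa$-model on an $\mathbb F_p$-vector space $G$, the function $\tilde m(\gamma)=\|f_{[\gamma]}\|$ satisfies each instance (7) up to an error $C(|u|+|w|+1)^3\kappa$. Also $\tilde m(\gamma_*)\ge(\ln|G|-\kappa)/(2D)$.*

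*(b) Let $m$ be non-negative, rational and finitely supported, with $m(\gamma_*)=1/2$ and $\sum_\gamma m(\gamma)(|\gamma|+3)\le D$. Suppose that its violations of the instances total at most $\eta$. Then, for some $d\geq1$, there are $d\times d$ matrices over $\mathbb F_p$ at which every relation has rank at most $\eta d$ and every $[\gamma]$ has rank $m(\gamma)d/D$.*

*Proof.* Take a variable $z_a$ for each letter, each state, and two new symbols $\vdash,\dashv$. Write $z_w$ for the product along a word $w$, and put $[\gamma]=z_\vdash z_\gamma z_\dashv$. With further variables $U_i,U'_i,\Lambda,\Lambda'$, and with $Z$ abbreviating $1-\Lambda'\Lambda$, impose
$$1=\sum_{i=1}^{2D}U_i[\gamma_*]U_i',\tag{8}$$
$$\Lambda z_\dashv=0,\qquad\Lambda z_a=z_a(2\Lambda+\mathbf 1_{a=1})\quad(a\in\Gamma),\qquad Z\Lambda=0.\tag{9}$$

For each rule, put $g=1$ if it has no condition, $g=Z$ for the divisibility condition, and $g=1-Z$ for its negation. With fresh variables $\Psi_{ij},\Phi_{ji},L_j,R_j$, impose, for all $i,i',j$,
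$$\mathbf 1_{i=i'}\,z_{\gamma_i}g=\sum_j\Psi_{ij}z_{\gamma'_j}\Phi_{ji'},\tag{10}$$
$$z_{\gamma'_j}=L_jz_{\gamma'_j}=z_{\gamma'_j}R_j,\tag{11}$$
$$z_aL_j=L_jz_aL_j,\qquad z_a\Psi_{ij}L_j=\Psi_{ij}z_aL_j\qquad(a\in\Gamma\cup\{\vdash\}),\tag{12}$$
$$R_jz_a=R_jz_aR_j,\qquad R_j\Phi_{ji}z_a=R_jz_a\Phi_{ji}\qquad(a\in\Gamma\cup\{\dashv\}).\tag{13}$$

*(a)* The bound on $\tilde m(\gamma_*)$ follows from (8) and subadditivity of the norm.

Fix an instance, and put $N=|u|+|w|+1$, $y=z_wz_\dashv$ and $v=\operatorname{val}(w)$. From (9) we derive $\Lambda y=vy$ in $O(N)$ substitutions. If $p\mid v$, this gives $Zy=y$. Otherwise it gives $Zy=v^{-1}Z\Lambda y=0$. So the condition of the rule yields $gy=y$.

By (11) and the first relation in (12), $L_j$ can be inserted or deleted in front of $z_{u'}z_{\gamma'_j}$, for any suffix $u'$ of $u$, in $O(N)$ substitutions. The second relation in (12) then moves $\Psi_{ij}$ one letter to the left. Likewise, (11) and (13) move $\Phi_{ji'}$ to the right. Multiply (10) by $z_\vdash z_u$ on the left and by $y$ on the right. We find that
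$$\mathbf 1_{i=i'}[u\gamma_iw]-\sum_j\Psi_{ij}[u\gamma'_jw]\Phi_{ji'}$$
is an $\mathbb F_p$-linear combination of $O(N^2)$ terms $u''\rho w''$, where $\rho$ is a relation and $u'',w''$ are monomials of length $O(N)$. By Lemma 1, its function has norm $O(N^3\kappa)$. Scalars do not increase the norm, so the implied constant is independent of $p$.

Evaluate these functions at arguments $x_{i'}$ and sum over $i'$. By the defect bound of Lemma 1, $f_{[u\gamma_iw]}(x_i)$ differs by a function of norm $O(N^3\kappa)$ from
$$\sum_jf_{\Psi_{ij}}(y_j),\qquad\text{where}\quad y_j=f_{[u\gamma'_jw]}\Big(\sum_{i'}f_{\Phi_{ji'}}(x_{i'})\Big).$$
The tuple $(f_{[u\gamma_iw]}(x_i))_i$ takes exactly $\exp\sum_i\tilde m(u\gamma_iw)$ values. The tuple $(y_j)_j$ takes at most $\exp\sum_j\tilde m(u\gamma'_jw)$ values. This proves (a).

*(b)* Let $d_0$ be a common denominator of the values of $m$. For each $\gamma$, take $d_0m(\gamma)$ disjoint paths whose edges spell $\vdash\gamma\dashv$ from left to right. Add isolated vertices to reach $d=Dd_0$ vertices, and use the vertices as a basis.

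Let $z_a$ send the right end of each edge labelled $a$ to its left end, and kill all other vertices. Then $[\gamma]$ has rank $d_0m(\gamma)$. In particular $[\gamma_*]$ has rank $d/(2D)$, so (8) can be satisfied.

Let $\Lambda$ be diagonal. Its entry is $0$ at isolated and rightmost vertices. Moving left across an edge labelled $a$ changes the entry from $v$ to $2v+\mathbf 1_{a=1}$. Let $\Lambda'$ be diagonal and invert the non-zero entries. Then (9) holds, and $Z$ projects onto the vertices with entry zero.

Fix a rule. A path has only one state edge, so it contains at most one occurrence of each $\gamma_i$ or $\gamma'_j$. The *left part* of an occurrence consists of its left end and all vertices further left. Define the *right part* similarly. Let $L_j$ and $R_j$ project onto the left and right parts of all occurrences of $\gamma'_j$.

Consider the pairs $(i,O)$, where $O$ is an occurrence of $\gamma_i$ satisfying the condition. By the hypothesis on (7), all but $\eta d_0$ of them can be matched injectively to pairs $(j,O')$, where $O'$ is an occurrence of $\gamma'_j$ with the same surrounding words $u,w$. For each match, let $\Phi_{ji}$ copy the right part of $O$ onto that of $O'$. Let $\Psi_{ij}$ copy the left part of $O'$ onto that of $O$. These maps kill all other vertices.

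The right side of (10) kills every vertex except the right ends of matched occurrences of $\gamma_{i'}$. By injectivity, it sends such a vertex to the left end of the same occurrence if $i=i'$, and to zero otherwise. So (10) fails only on right ends of unmatched occurrences, with rank at most $\eta d_0$.

Relation (11) is immediate. Relations (12) hold because left parts are closed under moving left, and matched left parts have the same labels. The first relation in (13) holds because a right part cannot be entered by moving left. For the second, consider a matched occurrence $O$. Both sides vanish at its right end, since moving left leaves the right part. They agree on the rest of its right part, since the labels agree. Both vanish outside the right parts copied by $\Phi_{ji}$. ∎

Now fix an admissible function $c$, and a decidable set $P$ of primes, possibly empty, on which $c$ has a constant rational value $k/n$. Put $\lambda=1/c$. Since $c$ lies between two positive constants, $\lambda$ also satisfies (C1) and (C2).

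**Claim 6.** *There are $\theta<1$ and a power of two $D$ such that, for every $j\ge1$,*
$$\lambda(p)=\lambda_j(p)+2^{-j}A_j(p),\qquad 0\le A_j(p)\le20\cdot2^{-j},$$
*where $\lambda_j$ is rational-valued and constant for all large $p$. Moreover, a system of size $O(j)$ realizes $A_j/D$ with constant $O(2^{\theta j})$, and is exact at every $p\in P$. The implied constants do not depend on $j$.*

*Proof.* *The digits.* Choose rationals $2/(2+\delta)\le\theta_0<\theta<1$. For $i\ge0$, let $\pi_i$ be the least prime above $C_02^{\lceil\theta_0i\rceil}$. By (C1), the integer $C_0$ can be chosen so that
$$|\lambda(p)-\lambda(\pi_i)|\le4^{-i}/2\quad\text{whenever }p\ge\pi_i.$$
Let $\tilde\lambda_i$ be the computed approximation of $\lambda(\min(p,\pi_i))$ to within $4^{-i}/2$. It is within $4^{-i}$ of $\lambda(p)$.

Put $\lambda_*=n/k$, or $\lambda_*=0$ if $P$ is empty. Say that $p$ is *confirmed at stage $i$* if $p\le\pi_i$ and a fixed decision procedure for $P$ accepts $p$ within $i$ steps. A confirmed prime stays confirmed. Put
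$$I_i=\begin{cases}0,&p\text{ confirmed at stage }i,\\ \lfloor4^i(\tilde\lambda_i-\lambda_*)\rfloor-2,&\text{otherwise.}\end{cases}$$
The remainder $4^i(\lambda(p)-\lambda_*)-I_i$ is $0$ in the first case and lies in $[1,4)$ in the second. Hence $b_i=I_i-4I_{i-1}$ lies in $\{0,\dots,15\}$ for $i\ge1$. It vanishes if $p$ was confirmed at stage $i-1$. The required decomposition is
$$\lambda_j=\lambda_*+4^{1-j}I_{j-1},\qquad A_j=2^j\sum_{i\ge j}b_i4^{-i}.$$
Indeed, $I_{j-1}$ is the same for all $p>\pi_{j-1}$.

*The rules.* Write $\langle s,i\rangle=\#s1^i\#$. Take a deterministic one-tape Turing machine which, in a query state, can branch on whether $p$ divides the value of the word to its right. It starts at $\langle s_{\rm in},i\rangle$ and computes $b_i$. It then clears its work and stops at $\langle s'_{b_i},i\rangle$ if $p$ is confirmed at stage $i$, and at $\langle s_{b_i},i\rangle$ otherwise.

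The machine finds $\pi_{i-1}$ and $\pi_i$ by successive polynomial-time primality tests [15]. It then queries $2,3,\dots,\pi_i$ in binary. The first positive answer gives $p$, and if there is none then $p>\pi_i$. By Bertrand's postulate and (C2), it uses $2^{\theta_0i}(i+1)^{O(1)}$ steps and $(i+1)^{O(1)}$ cells, uniformly in $p$.

Each move replaces a short subword $\gamma$ containing the state by another subword $\gamma'$. Include the rule $\gamma\le\gamma'$ for each move, with the appropriate condition for a query. With a new state $s_{\rm out}$, also include
$$s_b\le2\,(s_{\rm in}1)\qquad(0\le b\le15),\tag{14}$$
$$\sum_b2b\,(s_b+s'_b)+(s_{\rm out}1)\le2\,s_{\rm out}.\tag{15}$$
Put $\gamma_*=\langle s_{\rm in},1\rangle$. Call a stage $i\ge1$ *active* if $p$ is not confirmed at any of the stages $1,\dots,i-1$. Inactive stages have $b_i=0$.

*Condition (R2).* Fix $t\ge1$. Put $m=2^{-i}$ on the configurations of the run of each active stage $i\le t$. These runs are disjoint, since the machine is deterministic and they end in different configurations. With $b_0=0$, put
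$$m(\langle s_{\rm out},j\rangle)=2^j\sum_{j\le i\le t}b_i4^{-i}\qquad(j\ge0),$$
and put $m=0$ elsewhere.

All instances of the machine rules and of (15) hold. Only one instance of (14) can fail, at stage $t$, and it fails by $2^{-t}$. If $p\in P$ and $t$ is large, none fails.

Since $\theta_0<1$, the sum $\sum_\gamma m(\gamma)(|\gamma|+3)$ is bounded independently of $p$ and $t$. Let $D\ge20$ be a power of two exceeding this bound. Take the relations of Claim 5, with output $[\langle s_{\rm out},j\rangle]$. Only the output depends on $j$, so the size is $O(j)$. Claim 5(b) gives (R2), and exactness on $P$.

*Condition (R1).* Take a $\kappa$-model and put $\tau=\ln|G|/D$. By Claim 5(a), the errors along the run of stage $i$ total $O(2^{\theta i}\kappa)$. Start from $\gamma_*$ and use (14) between stages. The final configuration of each active stage $i$ then has
$$\tilde m\ge2^{-i}\tau-O(2^{\theta i}\kappa).$$
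By (15) and $\tilde m\ge0$, for every $i\ge1$,
$$\tilde m(\langle s_{\rm out},i\rangle)\ge b_i2^{-i}\tau+\tfrac12\tilde m(\langle s_{\rm out},i+1\rangle)-O(2^{\theta i}\kappa).$$
Iterating from $i=j$ gives
$$\tilde m(\langle s_{\rm out},j\rangle)\ge A_j\tau-O\Big(\kappa\sum_{i\ge j}2^{j-i}2^{\theta i}\Big)=\frac{A_j}{D}\ln|G|-O(2^{\theta j}\kappa).$$
All constants are independent of $p$ and $j$. ∎

**Theorem 4.** *Let $c$ be a positive function on the primes satisfying (C1) and (C2). There is a sum-network whose capacity and linear coding capacity, over every finite field of characteristic $p$, both equal $c(p)$.*

*If $c(p)=k/n$ for all $p$ in a decidable set $P$, the network can also be chosen to have a rate $k/n$ linear solution over every finite field whose characteristic lies in $P$.*

*Proof.* Apply Claim 6, with $P$ empty if no set is given. Choose a power of two $\nu$ such that $\nu\lambda(p)\ge7$ for all $p$. Put $E=2^j/(\nu D)$.

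The lower bound on $E$ required by Theorem 3 is $O(j^22^{\theta j})$. Since $\theta<1$, we can fix $j$ so large that $E$ is an integer satisfying that bound, and $\nu\lambda_j(p)\ge6$ for all $p$.

The level sets of $\lambda_j$ partition the primes into finitely many finite or co-finite sets. For each level set $\Pi$, apply Theorem 3 with $\mu=A_j/D$, and with $\beta$ the value of $\nu\lambda_j$ on $\Pi$. For $p\in\Pi$,
$$\beta+\mu(p)/E=\nu\lambda_j(p)+\nu2^{-j}A_j(p)=\nu\lambda(p).$$

Take the disjoint union of these networks. Join every source directly to every terminal of the other components. A solution of the union gives a solution of each component, by setting the other sources to zero. Conversely, linear solutions of the components combine after repetition and padding, with the new edges forwarding their sources.

In characteristic $p$, one component has both capacities equal to $c(p)/\nu\le1/7$. All the others have linear solutions of rate at least $1/6$. So both capacities of the union equal $c(p)/\nu$, and a linear solution attains this rate when $p\in P$.

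Finally, replace every edge by $\nu$ parallel edges. An $(r,l)$ solution of the new network is the same as an $(r,\nu l)$ solution of the old one. By repetition, an old $(r,l)$ solution gives a new $(\nu r,l)$ solution. All rates are therefore multiplied by $\nu$, and linearity is preserved. ∎

**Corollary 5.** *Let $k/n$ be a positive rational number and $P$ a decidable set of primes. There is a sum-network such that, over every finite field of characteristic $p$:*

- *if $p\in P$, the capacity is $k/n$ and a linear solution attains it;*
- *if $p\notin P$, the capacity under all codes is strictly less than $k/n$.*

*If $P$ is finite or co-finite, the capacity outside $P$ can be any prescribed rational number in $(0,k/n)$.*

*Proof.* Let $t(p)$ be the running time of a decision procedure for $P$. Put $c(p)=k/n$ for $p\in P$, and
$$c(p)=\frac kn\big(1-2^{-p-t(p)}\big)\qquad(p\notin P).$$
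Condition (C1) is clear. For (C2), put $j'=j+k$. Return $k/n$ unless $p\le j'$ and the procedure rejects $p$ within $j'$ steps. In that case return the exact value. Theorem 4 now applies. For the last assertion, the function taking the two prescribed values is admissible. ∎

## V. Conclusion

Das and Rai prescribed one rational capacity and a finite or co-finite set of characteristics in which it is achieved. We have shown that the zero-error capacity of a sum-network can be prescribed exactly in every characteristic, for linear and non-linear codes alike. The prescribed function must be positive and polynomial-time computable, and must converge to a positive limit with error $O(p^{-2-\delta})$. We do not claim that these conditions are necessary. In particular, our method does not decide whether a sum-network can have capacity $1-1/p$. The networks are very large, and we have not tried to reduce their size.
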